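\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\aP}[1]{\langle #1\rangle_{\mathbb P}}
\newcommand{\aQ}[1]{\langle #1\rangle_{\mathbb Q}}
\DeclareMathOperator{\med}{median}

\title{Consumption Risk and Risky Investment for General Utility with a Drawdown Constraint over a Finite-Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a drawdown constraint on consumption makes an investor take less risk than the Merton investor with the same utility and wealth. The market is Black--Scholes, the horizon is finite, and there is no bequest. The utility is smooth, with relative risk aversion bounded away from zero at high consumption.

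Suppose that relative risk aversion is nondecreasing. We prove that the constraint lowers lifetime consumption in the convex order under the pricing measure, at every initial state, if and only if relative risk aversion is at least one. This holds separately for each market, horizon and drawdown fraction. The proof rests on sharp-order comparisons between the free boundary of the dual obstacle problem and a Green function.

The answer for the portfolio is different. Among utilities whose relative risk aversion is nondecreasing, or has lower limit above one at infinity, only CRRA utilities always hold no more stock under the constraint. An example shows that this restriction on the utility cannot be removed. Under ratcheting, with infinite marginal utility at zero and prudence at most twice risk aversion, the constraint never raises the stock position if and only if risk tolerance is convex. If risk tolerance is instead strictly concave, the constraint strictly raises the position at every new consumption peak.

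\bigskip
\noindent{\bf Mathematics Subject Classification.} 35R35; 60E15; 91G10; 93E20.
\end{abstract}

\section{Introduction}

In Merton's problem \cite{Mer69}, consumption may be cut at any time and by any amount. Dybvig \cite{Dyb95} studied an investor who tolerates no cut at all. Arun \cite{Arun12} relaxed this ratchet to a drawdown constraint, under which consumption stays above a fraction $b$ of its past maximum. Both worked with constant relative risk aversion (CRRA). In that case homogeneity shows that the constrained investor never holds more stock than Merton's, which supports the view that a commitment to a standard of living acts like extra risk aversion.

Later work solved the problem for general utility. Riedel \cite{Rie09} and Jeon, Koo and Shin \cite{JKS18} treated the ratchet. Jeon and Park \cite{JP21} and Jeon and Oh \cite{JO22} reduced the drawdown problem to a family of stopping problems, and Tanana \cite{Tan23} established duality in incomplete markets. Guan, Gu, Zhang and Li \cite{GGZL25}, our starting point, constructed a classical solution of the three-dimensional finite-horizon variational inequality, together with its threshold surfaces. These results describe the optimal strategy. They do not tell us whether it is less risky than Merton's.

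Related questions have been studied in other models. Dybvig and Wang \cite{DW12} and Beiglb\"ock, Muhle-Karbe and Temme \cite{BMT12} showed that higher risk aversion lowers the optimal payoff of a complete market in the increasing convex order. Gollier \cite{Gol05} compared actions chosen before and after a risk is resolved. He found that flexibility need not raise risk tolerance, and gave conditions under which it does. Chetty and Szeidl \cite{CS07} studied the effect of adjustment costs on risk attitudes. The idea of applying Jensen's inequality to risk tolerance is taken from Gollier and Zeckhauser \cite{GZ02}.

We give necessary and sufficient conditions in the drawdown model, for the classes of utilities specified in Section 3. Suppose, for instance, that relative risk aversion is nondecreasing and at least one. Then the constraint always lowers lifetime consumption in the order of Dybvig and Wang. Yet unless the utility is CRRA, there are markets and states in which it raises the stock position.

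The comparison in \cite{DW12,BMT12} uses the fact that both payoffs are functions of the current state price. Constrained consumption depends on the whole path, and it is governed by a continuum of moving boundaries whose shapes vary with the consumption level. We show that the two distributions are nevertheless ordered. The main step is a lower bound for the position of each boundary and an upper bound for its speed, valid for all parameter values.

Section 2 formulates the model and Section 3 states the results. Section 4 recalls the reduction to an obstacle problem. Section 5 proves the free boundary estimates, and Section 6 applies them to the dual problem. Section 7 proves the main results.

\section{Model formulation}

The market has interest rate $r>0$ and one stock with drift $\mu>r$ and volatility $\sigma>0$. The filtration is generated by the Brownian motion $W$ driving the stock. With stock position $\Pi$ and consumption rate $C\ge0$, wealth satisfies
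\[
\mathrm dX_t=[rX_t+(\mu-r)\Pi_t-C_t]\dd t+\sigma\Pi_t\dd W_t,\qquad X_0=x,\qquad X\ge0 .
\]
Put $\ka=(\mu-r)/\sigma$ and $\xi_t=\exp(-(r+\ka^2/2)t-\ka W_t)$, and let $\Q$ be the risk-neutral measure. For a horizon $T<\infty$ and a discount rate $\rho>0$, write
\[
\aP F=\E\int_0^Te^{-\rho t}F_t\dd t,\qquad
\aQ F=\E\int_0^T\xi_tF_t\dd t=\E^\Q\int_0^Te^{-rt}F_t\dd t .
\]
The \emph{pricing measure} on $\Omega\times[0,T]$ is $\nu(A)=\aQ{\mathbf 1_A}$. By a \emph{market} we mean a choice of $(r,\mu,\sigma,\rho)$.

For $b\in(0,1]$ and $h>0$, a progressively measurable plan $C$ is \emph{feasible} if
\[
C_t\ge b\max\Big\{h,\ \sup_{s\le t}C_s\Big\},\qquad 0\le t<T .
\]
A \emph{state} is a pair $(x,h)$ with $x>bh\aQ1$. There is no bequest. Since the market is complete, the value function is
\[
V^b(x,h)=\sup\{\aP{U(C)}:\ C\text{ feasible},\ \aQ C\le x\}.
\]
Merton's value $V^0(x)$ is the supremum over all $C\ge0$ with $\aQ C\le x$. We denote the optimal plans by $C^b$ and $C^0$. The initial stock positions are
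\[
\pi^b(x,h)=-\frac\ka\sigma\frac{V^b_x}{V^b_{xx}},\qquad
\pi^0(x)=-\frac\ka\sigma\frac{V^0_x}{V^0_{xx}} .
\]
The two investors are always compared at the same wealth $x$. As $T$ is arbitrary, statements at time zero cover the feedback rules at all dates.

Let $R=-U'/U''$ be the absolute risk tolerance and $\gamma(c)=c/R(c)$ the relative risk aversion. Throughout the paper we assume
\begin{equation}\label{U}
U\in C^3(0,\infty),\qquad U'>0>U'',\qquad \liminf_{c\to\infty}\gamma(c)>0 .
\end{equation}
Let $I=(U')^{-1}$, with $I(y)=0$ for $y\ge U'(0+)$, and let $\widetilde U(y)=\sup_{c>0}(U(c)-cy)$. By \eqref{U}, $U'(\infty)=0$, and $I$ and $\widetilde U$ grow at most like a power of $1/y$ as $y\to0$. We also write
\[
a(c)=-\ln U'(c),\qquad J(z)=I(e^{-z}),
\]
so that $a'=1/R$, and $J'=R(J)$ where $J>0$.

Finally, $C\preceq C'$ means that $\aQ{\Phi(C)}\le\aQ{\Phi(C')}$ for every convex $\Phi$ on $[0,\infty)$. For plans of equal cost, this is equivalent to $\aQ{C\wedge k}\ge\aQ{C'\wedge k}$ for all $k>0$. The order compares lifetime distributions, in which all dates are pooled.

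\section{Main results}

The first theorem concerns consumption.

\begin{theorem}\label{thm:C}
Suppose that $\gamma$ is nondecreasing. Fix a market, a horizon and $b\in(0,1]$.
\begin{enumerate}
\item[(a)] At a given state, $C^b\preceq C^0$ if and only if $V^b_x(x,h)\ge V^0_x(x)$.
\item[(b)] $C^b\preceq C^0$ at every state if and only if $\gamma\ge1$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

If $\gamma<1$ somewhere, the proof produces states in which the constraint thickens the upper tail of consumption. If $\gamma\ge1$, we also obtain a comparison under the physical measure.

\begin{corollary}\label{cor:P}
Suppose that $\gamma$ is nondecreasing and $\gamma\ge1$. Then
\[
\aP{\Phi(C^b)}\le\aP{\Phi(C^0)}
\]
for every nondecreasing convex $\Phi$, at every state. If also $\rho=r$, the optimal stock positions satisfy $\aP{\Pi^b}\le\aP{\Pi^0}$.
\end{corollary}

The last inequality concerns lifetime stock holdings. For the current holding, the CRRA comparison is exceptional.

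\begin{theorem}\label{thm:pi}
Suppose that $\gamma$ is nondecreasing, or that $\liminf_{c\to\infty}\gamma(c)>1$. Then $\pi^b\le\pi^0$ for all markets, horizons, $b\in(0,1]$ and states if and only if $\gamma$ is constant.
\end{theorem}

Some hypothesis on $\gamma$ is needed, as the next example shows. We do not classify the utilities that satisfy neither hypothesis.

\begin{proposition}\label{pro:ex}
Let $I(y)=y^{-2}+y^{-1}$, so that $\gamma$ decreases from $1$ to $1/2$. Then $\pi^b\le\pi^0$ for all markets, horizons, $b\in(0,1]$ and states.
\end{proposition}

For the ratchet, the curvature of $R$ determines the direction of the effect. As in \cite{GGZL25}, the \emph{switching region} $\{x\ge x^*(h)\}$ is the set of states at which the peak is being raised. The condition $R'\le1$ below says that prudence $-U'''/U''$ is at most twice absolute risk aversion.

\begin{theorem}\label{thm:ratchet}
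Let $b=1$, $U'(0+)=\infty$ and $R'\le1$. Then $C^1\preceq C^0$ for all markets, horizons and states. Moreover:
\begin{enumerate}
\item[(a)] $\pi^1\le\pi^0$ for all markets, horizons and states if and only if $R$ is convex.
\item[(b)] If $R$ is strictly concave, then $\pi^1>\pi^0$ on the whole switching region, for every market and horizon.
\end{enumerate}
\end{theorem}

For example, $U'(c)=c^{-2}e^{-c}$ gives $\gamma(c)=2+c$ and $R(c)=c/(2+c)$. The ratchet makes this investor's lifetime consumption less risky. Yet at every new peak she holds strictly more stock than she would without the ratchet.

The proofs are given in Section 7.

\section{Simplification of the problem}

The reduction in this section is due to \cite{JKS18,JP21,JO22,GGZL25}. We include a short verification, because we need the law of the optimal plan.

Let $L_t=\rho t+\ln\xi_t$. Under $\Q$ it is a Brownian motion with variance rate $\ka^2$ and drift
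\[
m=\rho-r+\ka^2/2,
\]
and under $\mathbb P$ its drift is $m-\ka^2$. For $y=e^{-z}$, put $Y=ye^L$ and $Z=z-L$. Then $\aP{YF}=y\aQ F$. Integrating $U'$ gives, for every $H>0$,
\begin{equation}\label{layer}
\max_{bH\le c\le H}(U(c)-cy)=\widetilde U(y)-\int_H^\infty(U'(j)-y)^+\dd j-\int_0^Hb\,(y-U'(bj))^+\dd j .
\end{equation}
Thus each level $j$ incurs one cost before the peak passes it and another cost afterwards. We divide these costs by $U'(j)$ and set $u=z-a(j)$ and $q=q(j):=a(j)-a(bj)$. They become
\[
g(u)=(1-e^{-u})^+,\qquad f(u)=b\,(e^{-u}-e^q)^+ .
\]
Here $q>0$ if $b<1$, and $q=0$ if $b=1$. With $u_t=u-L_t$ and stopping times $\theta\le\tau$, define
\begin{align*}
\ell(u,\tau;q)&=\inf_\theta\E\Big[\int_0^\theta e^{-\rho t}g(u_t)\dd t+\int_\theta^\tau e^{-\rho t}f(u_t)\dd t\Big],\\
\Lambda(u,\tau;q)&=\E\int_0^\tau e^{-\rho t}f(u_t)\dd t,\qquad
w=\Lambda-\ell=\sup_\theta\E\int_0^\theta e^{-\rho t}(f-g)(u_t)\dd t .
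\end{align*}
The function $w$ solves the obstacle problem
\begin{equation}\label{obst}
\min\Big\{w_\tau-\tfrac{\ka^2}2w_{uu}+(m-\ka^2)w_u+\rho w-f+g,\ w\Big\}=0,\qquad w(u,0)=0 .
\end{equation}

We use the following known facts \cite[Theorem 5.4 and Propositions 5.5--5.9]{GGZL25}.
\begin{itemize}
\item[(F1)] $w\in W^{2,1}_{p,\mathrm{loc}}$ for every $p<\infty$, and $w,w_u$ are continuous. The estimates are locally uniform in $q$, so $w,w_u$ are jointly continuous in $(u,\tau,q)$.
\item[(F2)] For $\tau>0$, $w>0$ exactly when $u<\zeta(\tau;q)$. The boundary $\zeta$ is finite, continuous and nondecreasing in $\tau$, with $\zeta(0+)=0$. The time $\inf\{t:u_t\ge\zeta(\tau-t)\}\wedge\tau$ is optimal.
\item[(F3)] Where $\zeta>0$, the boundary is smooth, $w_\tau$ is continuous across it, and $w$ is smooth up to it from the left. This is Friedman's regularity theorem \cite{Fr75}.
\end{itemize}

Set $\theta_j=0$ for $j<h$. For $j\ge h$, set
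\[
\theta_j=\inf\{t:Z_t\ge a(j)+\zeta(T-t;q(j))\}\wedge T .
\]
The unnormalized reward $b(Y-U'(bj))^+-(U'(j)-Y)^+$ is nondecreasing in $j$. Hence the stopping regions shrink as $j$ grows, and $\theta_j$ is nondecreasing. For $t<T$, define
\begin{equation}\label{plan}
H_t=\sup\{j:\theta_j\le t\},\qquad C^b_t=\med\{bH_t,\ J(Z_t),\ H_t\}.
\end{equation}
Since $h\le H\le h\vee J(\max_tZ_t)$, the supremum of this plan has moments of all orders.

\begin{lemma}\label{lem:dual}
The plan \eqref{plan} maximizes $\aP{U(C)-YC}$ among feasible plans. The maximum is
\begin{equation}\label{v}
v^b(y)=\aP{\widetilde U(Y)}-\int_0^hU'(j)\Lambda_j\dd j-\int_h^\infty U'(j)\ell_j\dd j,
\end{equation}
where the subscript $j$ means evaluation at $(z-a(j),T;q(j))$.
\end{lemma}

\begin{proof}
For a feasible plan, apply \eqref{layer} with $H$ equal to its running peak. The first time this peak exceeds $j$ is a stopping time, which vanishes for $j<h$. Tonelli's theorem and the definition of $\ell$ give the upper bound \eqref{v}. The plan \eqref{plan} is feasible, because its running peak is at most $H_t$. It attains the maximum in \eqref{layer} with $H=H_t$, and each $\theta_j$ with $j\ge h$ is optimal. So it attains the bound.
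\end{proof}

The function \eqref{v} is the dual solution constructed in \cite[Section 6]{GGZL25}. By Theorem 6.5 and Propositions 6.7--6.8 there, it is $C^2$ with $v^b_{yy}>0$, and $-v^b_y$ has range $(bh\aQ1,\infty)$. Put $v^0(y)=\aP{\widetilde U(Y)}$ and
\[
X^b(z)=-v^b_y(y)=\aQ{C^b},\qquad X^0(z)=-v^0_y(y)=\aQ{J(Z)} .
\]
By Lemma \ref{lem:dual}, the plan \eqref{plan} is optimal at wealth $x=X^b(z)$. The switching threshold is $x^*(h)=X^b(a(h)+\zeta(T;q(h)))$. Define $\delta=\delta(z)$ by $X^b(z)=X^0(z+\delta)$. Then
\begin{equation}\label{delta}
C^0=J(Z+\delta),\quad e^\delta=\frac{V^b_x}{V^0_x},\quad
\pi^b=\frac\ka\sigma X^b_z(z),\quad \pi^0=\frac\ka\sigma X^0_z(z+\delta).
\end{equation}

To describe the law of $C^b$, let
\[
A_j=\nu(t<\theta_j,\ Z_t>a(j)),\qquad B_j=\nu(t\ge\theta_j,\ Z_t<a(bj)).
\]
By \eqref{plan}, $C^b>k$ if and only if either $Z>a(k)$ and $H>k$, or $Z\le a(k)$ and $bH>k$. Hence
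\begin{equation}\label{law}
\nu(C^b>k)=\nu(Z>a(k))-A_k+B_{k/b}\qquad\text{for a.e. }k>0 .
\end{equation}
Finally, define
\[
N(u,\tau;q)=-e^u\ell_u(u,\tau;q),
\]
so that $N_j$ is the $y$-derivative of $U'(j)\ell_j$. If $\theta_j$ is held fixed while $y$ varies, its cost touches $U'(j)\ell_j$ from above. Equating derivatives gives
\begin{equation}\label{NAB}
N_j=bB_j-A_j,\qquad j\ge h .
\end{equation}

\section{The solution and the free boundary of the obstacle problem}

\subsection{The Green function}

Let $p_t$ be the $\Q$-density of $L_t$. For $s>0$, define the following functions, which also depend on $\tau$:
\[
G(s)=\int_0^\tau e^{-rt}p_t(s)\dd t,\qquad K(s)=\int_s^\infty G(v)\dd v,\qquad
\Psi(s)=\int_0^\infty e^{-v}K(s+v)\dd v .
\]
Changing measure gives, for $u+q>0$,
\begin{equation}\label{Lam}
\Lambda=be^{-u}\Psi(u+q),\qquad \Lambda_u=-be^{-u}K(u+q).
\end{equation}
The forward equation for $p_t$ and the backward equation for $\Lambda$ give, on $s>0$,
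\begin{equation}\label{KPsi}
K_\tau=\tfrac{\ka^2}2K''+mG-rK,\qquad
0<\Psi_\tau=\tfrac{\ka^2}2G+(\rho-r)K-\rho\Psi .
\end{equation}

\begin{lemma}\label{lem:G}
On $(0,\infty)$, $G$ is nonincreasing and $K_\tau-\Psi_\tau\le(G/K)\Psi_\tau$.
\end{lemma}

\begin{proof}
Let $0<s<s'$. The strong Markov property at the first passage to $s'-s$ gives $G(s')\le G(s)$, because $G$ increases with $\tau$.

On $(0,\infty)$ we have $\frac{\ka^2}2G''-mG'-rG=e^{-r\tau}p_\tau$, and $G$ decays faster than any exponential. With $k_0=\sqrt{m^2+2\ka^2r}/\ka^2$, variation of constants gives
\[
G(s)=\frac{2e^{-r\tau}}{\ka^2k_0}\int_0^\infty e^{-mv/\ka^2}\sinh(k_0v)\,p_\tau(s+v)\dd v .
\]
The integrand is log-concave in $(s,v)$. Marginals of log-concave functions are log-concave \cite{Pre73}, so $G$ and $K$ are log-concave on $(0,\infty)$.

Fix $s$ and put $\lambda=G(s)/K(s)$. Log-concavity gives $K''(s)\le\lambda^2K(s)$ and $K(s+v)\le K(s)e^{-\lambda v}$. The latter implies $\Psi(s)\le K(s)/(1+\lambda)$. By \eqref{KPsi},
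\[
(1+\lambda)\Psi_\tau\ge K\Big[(1+\lambda)\big(\tfrac{\ka^2}2\lambda+\rho-r\big)-\rho\Big]
=K\Big[\tfrac{\ka^2}2\lambda^2+m\lambda-r\Big]\ge K_\tau .\qedhere
\]
\end{proof}

\subsection{Position and speed of the free boundary}

In this subsection $\zeta=\zeta(\tau)$, $d=\zeta+q$, $\eta=e^\zeta-1$ and $\psi(s)=(1-e^{d-s})^+$. We use the Brownian bridge formula
\begin{equation}\label{bridge}
\Q\Big(\min_{[0,t]}L>-\ep\,\Big|\,L_t=s\Big)=1-e^{-2\ep(s+\ep)/(\ka^2t)},\qquad s>-\ep .
\end{equation}

\begin{proposition}\label{pro:pos}
For every $\tau>0$ we have $\zeta>0$ and
\begin{equation}\label{pos}
\eta\ge b\,[\,mK(d)+\ka^2G(d)\,].
\end{equation}
Moreover, $N_u(\zeta-,\tau)>0$.
\end{proposition}

\begin{proof}
Start at $u=\zeta$, where $w=0$, and stop when $L$ first hits $-\ep$. The expected reward is nonpositive. Under $\Q$ this reads
\[
\int_0^\tau e^{-rt}\int_{-\ep}^\infty\big[(e^{\zeta-s}-1)^+-b\psi(s)\big]
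\big(1-e^{-2\ep(s+\ep)/(\ka^2t)}\big)p_t(s)\dd s\dd t\ge0 .
\]
The range $|s|\le\ep$ contributes $O\big(\ep\int_0^\tau t^{-1/2}(1\wedge\ep^2/t)\dd t\big)=O(\ep^2)$. For $s>\ep$, the bridge factor is at most $4\ep s/(\ka^2t)$. Dividing by $\ep$ and using dominated convergence, we get
\begin{equation}\label{test}
b\int_0^\infty\psi\,\Theta\dd s\le\int_0^\infty(e^{\zeta-s}-1)^+\,\Theta\dd s,\qquad
\Theta(s):=\int_0^\tau e^{-rt}\frac st\,p_t(s)\dd t .
\end{equation}
Since $(s/t)p_t(s)$ is the density of the first passage time to $s$, we have $0<\Theta\le1$. The left side of \eqref{test} is positive, so $\zeta>0$.

Gaussian integration by parts gives $D:=\int_d^\infty\Theta\dd s=mK(d)+\ka^2G(d)$. Put
\begin{equation}\label{chi}
\chi(s)=s-1+e^{-s}.
\end{equation}
On $[0,\infty)$ this function is convex and increasing, with $\chi(0)=0$. Because $\psi$ is nondecreasing and $\Theta\le1$, we have $\int\psi\Theta\ge\int_d^{d+D}\psi=\chi(D)$. Hence \eqref{test} yields
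\[
\chi(bD)\le b\chi(D)\le e^\zeta-1-\zeta=\eta-\ln(1+\eta)\le\chi(\eta),
\]
where the last step is $1-e^{-\eta}\le\ln(1+\eta)$. This proves \eqref{pos}.

By (F3), $w=w_u=w_\tau=0$ on the boundary. So \eqref{obst} gives
\begin{equation}\label{wuu}
w_{uu}(\zeta-,\tau)=2e^{-\zeta}\eta/\ka^2 .
\end{equation}
Since $N=bK(u+q)+e^uw_u$, it follows that
\[
\tfrac{\ka^2}2N_u(\zeta-,\tau)=\eta-\tfrac{\ka^2}2bG(d)\ge b\big[mK(d)+\tfrac{\ka^2}2G(d)\big].
\]
The last bracket exceeds $\Psi_\tau(d)>0$, by \eqref{KPsi}.
\end{proof}

\begin{proposition}\label{pro:speed}
For every $\tau>0$ we have $\zeta'(\tau)\le\Psi_\tau(d)/K(d)$. Equivalently, $\tau\mapsto\Lambda(\zeta(\tau),\tau)$ is nondecreasing.
\end{proposition}

\begin{proof}
Let $u<\zeta$, and let $\theta$ be optimal for $(u,\tau)$. Using $\theta\wedge\tau'$ for a horizon $\tau'<\tau$ gives
\[
0\le w(u,\tau)-w(u,\tau')\le\int_{\tau'}^\tau e^{-\rho t}\,\E[f(u_t);\,t<\theta]\dd t .
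\]
The boundary is monotone, so $u_t$ stays below $\zeta(\tau)$ before $\theta$. Hence
\begin{equation}\label{wtau}
0\le w_\tau(u,\tau)\le e^{-\rho\tau}\,\E\Big[f(u_\tau);\ \max_{t\le\tau}u_t<\zeta\Big].
\end{equation}
Take $u=\zeta-\ep$, pass to $\Q$, and apply \eqref{bridge}. Dividing by $\ep$ and letting $\ep\to0$ gives
\[
-w_{u\tau}(\zeta-,\tau)\le\frac{2be^{-\zeta}}{\ka^2}\,e^{-r\tau}\,\E^\Q\Big[\psi(L_\tau)\frac{L_\tau}\tau\Big].
\]
Differentiating $w_u(\zeta(\tau),\tau)=0$ shows that the left side equals $\zeta'w_{uu}(\zeta-,\tau)$. We now use \eqref{wuu}, Gaussian integration by parts, and the identity $\psi'=\mathbf 1_{(d,\infty)}-\psi$. This gives
\[
\zeta'\eta\le be^{-r\tau}\,\E^\Q[m\psi(L_\tau)+\ka^2\psi'(L_\tau)]
=b\big[m\Psi_\tau+\ka^2(K_\tau-\Psi_\tau)\big],
\]
with all functions evaluated at $d$. By Lemma \ref{lem:G} and then \eqref{pos},
\[
\zeta'\eta\le b\,[mK+\ka^2G]\,\Psi_\tau/K\le\eta\,\Psi_\tau/K .
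\]
The equivalent form follows from \eqref{Lam}.
\end{proof}

\subsection{Monotonicity of the marginal cost}

Let $\theta$ be the optimal time for $(u,\tau)$. For bounded measurable $F$, write
\[
\mathcal GF(u,\tau)=\E\int_0^\theta e^{-\rho t}F(u_t)\dd t,\qquad P=\mathcal G\mathbf 1_{(0,\infty)} .
\]
By interior parabolic regularity, $\mathcal GF$ is $C^1$ in $u$ on $\{u<\zeta(\tau)\}$.

\begin{proposition}\label{pro:N}
If $u_0<\zeta(\tau_0)$ and $N(u_0,\tau_0)>0$, then
\[
u_0>0,\qquad N_u(u_0,\tau_0)\ge0,\qquad P_u(u_0,\tau_0)\le0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: $u_0>0$.} Both running costs are nonnegative, so $\ell$ is nondecreasing in $\tau$. If $u<u'\le0$, one can wait at no cost until $u_t$ reaches $u'$. Hence $\ell(u,\tau)\le\ell(u',\tau)$, and so $N\le0$ on $\{u\le0\}$.

\emph{Step 2: $N_u\ge0$.} We use a nodal-line argument in the spirit of \cite{Mat82}. On $\mathcal D=\{0<u<\zeta(\tau),\ \tau\le\tau_0\}$, differentiating the equation for $\ell$ gives
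\begin{equation}\label{Neq}
N_\tau-\tfrac{\ka^2}2N_{uu}+mN_u+rN=-1 .
\end{equation}
So $N_u$ solves the homogeneous equation there. It is bounded on $\mathcal D$, by \eqref{obst} and \eqref{wtau}.

Suppose that $N_u(u_0,\tau_0)<0$. Start $u_t$ at $u_0$, and stop $e^{-rt}N_u(u_t,\tau_0-t)$ when it reaches zero or when $(u_t,\tau_0-t)$ leaves $\mathcal D$. This is a bounded $\Q$-martingale, so its final value is negative with positive probability. By Proposition \ref{pro:pos}, such a path leaves $\mathcal D$ through $\{u=0\}$. We obtain $\tau_1\in[0,\tau_0)$ and a continuous curve $\bar u$ on $[\tau_1,\tau_0]$ with $\bar u(\tau_1)=0$ and $\bar u(\tau_0)=u_0$. For $\tau>\tau_1$, its graph lies in $\mathcal D\cap\{N_u<0\}$.

On the compact set $\{0\le u\le\bar u(\tau),\ \tau_1\le\tau\le\tau_0\}$, the function $N$ has a positive maximum. By Step 1 it is not attained at $u=0$. It is not attained on the rest of the graph, where $N_u<0$. At any other maximum point we have $N_\tau\ge0$, $N_u=0$ and $N_{uu}\le0$, which contradicts \eqref{Neq}.

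\emph{Step 3: $P_u\le0$.} Put $\Lambda^*(\tau)=\Lambda(\zeta(\tau),\tau)$, with $\Lambda^*(0)=0$. Also put $g_+=(g-g(u_0))^+$ and $g_-=(g(u_0)-g)^+\mathbf 1_{(0,\infty)}$. Then
\begin{equation}\label{split}
\ell=g(u_0)P+\mathcal Gg_+-\mathcal Gg_-+\E\big[e^{-\rho\theta}\Lambda^*(\tau-\theta)\big].
\end{equation}
The time $\theta$ is pathwise nonincreasing in $u$. By Proposition \ref{pro:speed}, the last term is therefore nondecreasing in $u$.

The time $\theta$ is also pathwise nondecreasing in $\tau$, and hence so are $\mathcal Gg_\pm$. A path started below $u_0$ must reach $u_0$ before it collects any $g_+$. The strong Markov property gives $\mathcal Gg_+(u,\tau_0)\le\mathcal Gg_+(u_0,\tau_0)$ for $u<u_0$. In the same way, $\mathcal Gg_-(u,\tau_0)\le\mathcal Gg_-(u_0,\tau_0)$ for $u>u_0$. Thus $(\mathcal Gg_+)_u\ge0\ge(\mathcal Gg_-)_u$ at $(u_0,\tau_0)$. Differentiating \eqref{split} gives $g(u_0)P_u\le\ell_u<0$ at that point.
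\end{proof}

\begin{corollary}\label{cor:dir}
On the relatively open set $\{(u,q):u<\zeta(T;q),\ N(u,T;q)>0\}$, the function $N(\cdot,T;\cdot)$ is locally nondecreasing in the direction $(1,0)$. If $b<1$, it is also locally nondecreasing in the direction $(1,-1)$.
\end{corollary}

\begin{proof}
The first claim is in Proposition \ref{pro:N}. For the second, fix $k$ and consider, for $c<k$,
\[
\hat\ell(y,c)=c\,\ell\big(\ln(c/y),T;\ln(k/c)\big).
\]
This is the value of the stopping problem with costs $(c-Y)^+$ and $b(Y-k)^+$. We have $\hat\ell_y=N$. Moreover, $\hat\ell$ is Lipschitz in $c$, and holding the optimal time fixed shows that $\hat\ell_c=P$ wherever this derivative exists. So for $c_1<c_2$,
\[
\hat\ell(y,c_2)-\hat\ell(y,c_1)=\int_{c_1}^{c_2}P\dd c .
\]
On a small rectangle inside the given set, the right side is nondecreasing in $y$, because $P_u\le0$. Hence $N$ is nondecreasing in $c$ there. Raising $c$ moves $(u,q)$ in the direction $(1,-1)$.
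\end{proof}

\section{Comparison in the dual problem}

\begin{theorem}\label{thm:dual}
Suppose that $\gamma$ is nondecreasing or that $b=1$. Then $C^b\preceq C^0$ if and only if $\delta\ge0$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\delta\ge0$, and define
\[
S_k=\nu\big(a(k)-\delta<Z\le a(k)\big)=\int_{z-a(k)}^{z-a(k)+\delta}G(s)\dd s,\qquad
M_j=bB_j-A_j-bS_{bj}.
\]
Here $G$ has horizon $T$ and is defined by the same formula for all real $s$. By \eqref{delta} and \eqref{law},
\begin{equation}\label{put}
\aQ{C^b\wedge k}-\aQ{C^0\wedge k}=\int_0^{k/b}b\,(B_j-S_{bj})\dd j-\int_0^kA_j\dd j\ \ge\int_0^{k/b}M_j\dd j .
\end{equation}
The functions $A,B,S$ are integrable, and the two plans have equal cost. Letting $k\to\infty$ in the equality gives $\int_0^\infty M_j\dd j=0$. It therefore suffices to show that $M$ is nonnegative up to some level and nonpositive beyond it.

For $j<H_0$ we have $\theta_j=0$, so $M_j=b\,\nu(Z<a(bj)-\delta)\ge0$.

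Now let $j_1>H_0$ and $M_{j_1}>0$. By \eqref{NAB}, $N_{j_1}>0$. We claim that
\begin{equation}\label{claim}
N_j\ge N_{j_1}\qquad\text{for }H_0<j\le j_1 .
\end{equation}
For $j>H_0$, the point $(z-a(j),q(j))$ lies in the continuation region. When $j$ is lowered to $j'$, this point moves by
\[
\big(a(bj)-a(bj')\big)\,(1,0)+\big(q(j)-q(j')\big)\,(1,-1).
\]
Both coefficients are nonnegative, because $q(j)=\int_b^1\gamma(js)s^{-1}\dd s$ is nondecreasing. The second vanishes if $b=1$. By Corollary \ref{cor:dir}, whenever $N_j>0$ we have $N_{j'}\ge N_j$ for all $j'<j$ close to $j$. Since $N_j$ is continuous in $j$, \eqref{claim} follows.

By Proposition \ref{pro:N}, $z>a(j_1)\ge a(bj_1)$. As $G$ is nonincreasing on $(0,\infty)$, we get $S_{bj}\le S_{bj_1}$ for $j\le j_1$. Together with \eqref{claim}, this gives $M_j\ge M_{j_1}>0$ on $(H_0,j_1]$. So $M$ has the required sign pattern, and \eqref{put} is nonnegative for every $k$.

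\emph{Necessity.} Let $\delta=-2\ep<0$. Since $f(u)\le(e^{-u}-1)^+$, every boundary $\zeta(\cdot;q)$ lies below the boundary for $(b,q)=(1,0)$. So there is $t_0\in(0,T)$ such that $\zeta(T-t;q)\le\ep$ for all $t\ge t_0$ and all $q$. With $n=a(k)-z$, formula \eqref{plan} gives
\begin{align*}
\nu(C^b\ge k)&\ge\int_{t_0}^Te^{-rt}\,\Q(-L_t>n+\ep)\dd t,\\
\nu(C^0\ge k)&=\int_0^Te^{-rt}\,\Q(-L_t>n+2\ep)\dd t .
\end{align*}
For large $n$, the probability in the second line increases with $t\in(0,T]$. That integral is then at most a fixed multiple of its part over $[t_0,T]$. On $[t_0,T]$, the ratio of the second Gaussian tail to the first tends to zero uniformly as $n\to\infty$. Hence $\nu(C^b\ge k)>\nu(C^0\ge k)$ for all large $k$. It follows that $\aQ{(C^b-k)^+}>\aQ{(C^0-k)^+}$ for large $k$.
\end{proof}

It remains to determine the sign of $\delta$. We use a first-order condition; see \cite{Tan23} for the general duality behind it.

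\begin{lemma}\label{lem:foc}
Let $\varphi\ge0$ be $C^1$ on $[bh,\infty)$, with at most linear growth. Suppose that $\varphi(c)/c$ is nonincreasing or that $b=1$. Then
\[
\aP{(U'(C^b)-Y)\,\varphi(C^b)}\le0 .
\]
\end{lemma}

\begin{proof}
Suppose first that $\varphi$ is Lipschitz. For small $\ep>0$, the map $F(c)=c+\ep\varphi(c)$ is increasing and satisfies $F(c)\ge c$. Also, $c'\ge bc$ implies $F(c')\ge bF(c)$. For $c'\ge c$ this follows from monotonicity. The case $c'<c$ occurs only if $b<1$, and then $F(c')/c'\ge F(c)/c$. Hence $F(C^b)$ is feasible, and we differentiate the objective of Lemma \ref{lem:dual} at $\ep=0+$.

In general, apply this to $\varphi_n(c)=c\,\varphi(c\wedge n)/(c\wedge n)$ and use dominated convergence.
\end{proof}

\begin{proposition}\label{pro:sign}
Fix a market, a horizon and $b\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $U'(0+)=\infty$ and $R'\le1$. If $\gamma$ is nondecreasing or $b=1$, then $\delta\ge0$ at every state.
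\item[(b)] If $U(0+)>-\infty$, then $\delta<0$ at some state.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $yI(y)$ has first derivative $I-R(I)$ and second derivative $I'(1-R'(I))\le0$. Its tangent at $U'(C^b)$ gives
\begin{equation}\label{tangent}
YI(Y)\le YC^b+R(C^b)\,(U'(C^b)-Y).
\end{equation}
Integrate, and apply Lemma \ref{lem:foc} with $\varphi=R$. We obtain $X^0(z)\le X^b(z)$, that is, $\delta\ge0$.

(b) Let $\mathcal L(z)=\int_0^\infty U'(j)\ell_j\dd j>0$, which does not depend on $h$. Taking $\theta=T$ at every level gives
\[
\mathcal L(z)\le\aP{\widetilde U(Y)-U(0+)}\longrightarrow0\qquad(z\to-\infty).
\]
So there are $z_1<z_2$ with $\mathcal L(z_1)<\mathcal L(z_2)$. Since $U'(j)\Lambda_j\le y\aQ1$, formula \eqref{v} gives
\[
0\le v^0(y)-v^b(y)-\mathcal L(z)\le hy\aQ1 .
\]
Thus, for small $h$, the difference $v^0-v^b$ is larger at $z_2$ than at $z_1$. Its $z$-derivative $y(X^0-X^b)$ is positive somewhere, and there $\delta<0$.
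\end{proof}

\section{Comparison in the original problem}

\subsection{Proofs of Theorem \ref{thm:C} and Corollary \ref{cor:P}}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Part (a) follows from Theorem \ref{thm:dual} and \eqref{delta}. For (b), suppose first that $\gamma\ge1$. Then $a'(c)\ge1/c$, so $U'(0+)=\infty$. Since $R(c)/c$ is nonincreasing, $R'(c)\le R(c)/c\le1$. So Proposition \ref{pro:sign}(a) applies. If instead $\gamma(c_0)<1$, then $\gamma\le\gamma(c_0)<1$ on $(0,c_0]$. Hence $U'$ is integrable at zero, and Proposition \ref{pro:sign}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:P}]
We may assume $\Phi\ge0$. Fix $s\in\mathbb R$ and put $k=\Phi(J(s+\delta))$. Every plan $C$ satisfies
\[
\Phi(C)\mathbf 1_{\{Z>s\}}\le(\Phi(C)-k)^++k\mathbf 1_{\{Z>s\}},
\]
with equality for $C=C^0$. Since $(\Phi-k)^+$ is convex, Theorem \ref{thm:C} gives
\[
\aQ{\Phi(C^b)\mathbf 1_{\{Z>s\}}}\le\aQ{\Phi(C^0)\mathbf 1_{\{Z>s\}}}.
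\]
Integrating against $ye^s\dd s$ proves the first claim, because $\aQ{yF/Y}=\aP F$.

Both optimal plans exhaust wealth, and their suprema have moments of all orders. By the Burkholder--Davis--Gundy and H\"older inequalities, $\E\int_0^T\Pi_t^2\dd t<\infty$ for both. If $\rho=r$, the wealth equation then gives $(\mu-r)\aP\Pi=\aP C-x$. The second claim follows on taking $\Phi(c)=c$.
\end{proof}

\begin{remark}
Part of Theorem \ref{thm:C} extends to a bequest utility satisfying \eqref{U}. Such a utility adds the same nondecreasing function of $z$ to $X^b$ and $X^0$. If $\gamma$ is nondecreasing and $\gamma\ge1$, we therefore still have $\delta\ge0$, and now $\int_0^\infty M_j\dd j\ge0$. So the constraint does not increase the bequest on any path, and \eqref{put} still gives $\aQ{C^b\wedge k}\ge\aQ{C^0\wedge k}$ for all $k$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:pi}}

Sufficiency is the usual homogeneity argument. Let $\gamma$ be constant, and write $X^b(z,h)$ to show the dependence on $h$. The plan \eqref{plan} is nondecreasing in $h$. So for $\lambda>1$,
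\[
X^b(z+\gamma\ln\lambda,h)\le X^b(z+\gamma\ln\lambda,\lambda h)=\lambda X^b(z,h).
\]
Hence $X^b_z\le x/\gamma=X^0_z(z+\delta)$.

For necessity, assume that $\pi^b\le\pi^0$ always holds.

\medskip
\emph{Step 1: a deterministic limit.} Fix $b,T,h$. Take $\rho=1$ and let $r=\ka\to0$. We use bars for the deterministic problem with $r=\ka=0$, in which $Z_t=z-t$. Deterministic plans and pathwise maximization give
\[
\bar v^b(y)\le v^b(y)\le\E\,\bar v^b\Big(y\min_{t\le T}\xi_t\Big).
\]
By the power bound on $\widetilde U$, it follows that $v^b\to\bar v^b$. These functions are convex, so $X^b\to\bar X^b$ wherever $\bar v^b$ is differentiable. Likewise
\[
X^0(z)\to\bar X^0(z)=\int_{z-T}^zJ(s)\dd s,
\]
and $\bar X^0$ has positive derivative wherever it is positive. By \eqref{delta}, the assumption says that $\delta(z)$ is nonincreasing. This property passes to the limit. Thus, on intervals where $\bar X^b$ is $C^1$,
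\begin{equation}\label{det}
\bar X^b_z(z)\le\bar X^0_z(z+\delta)\qquad\text{whenever }\bar X^b(z)=\bar X^0(z+\delta).
\end{equation}

We now compute $\bar X^b$. Since $Y_t=ye^t$ increases, the cost of each level first rises and then falls as a function of $\theta$. So $\theta=0$ or $\theta=T$ is optimal, and the peak is a constant $H$ determined by indifference between the two. Suppose that $H>h$, and that
\[
\alpha=z-a(H)>0,\qquad \lambda=a(bH)-z+T>0 .
\]
These are the times spent at the peak and at the floor. With $\chi$ as in \eqref{chi}, indifference reads
\begin{equation}\label{indiff}
e^\alpha-1-\alpha=b\chi(\lambda).
\end{equation}
Conversely, any such solution $H$ of \eqref{indiff} is optimal, because the difference of the two costs is monotone in the level.

Put $\alpha_1=e^\alpha-1$ and $\alpha_2=b(1-e^{-\lambda})$. Then \eqref{indiff} says that $\alpha_1+\alpha_2=\alpha+b\lambda$. Implicit differentiation gives
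\[
H_z=\frac{\alpha_1+\alpha_2}{\alpha_1/R(H)+b\alpha_2/R(bH)}.
\]
Since $\bar X^b=\int_{z-T}^z\med\{bH,J(s),H\}\dd s$, we obtain
\begin{equation}\label{Xdet}
\begin{split}
\bar X^b&=(\alpha+b\lambda)H+\int_{a(bH)}^{a(H)}J\dd s,\\
\bar X^b_z&=(1-b)H+\frac{(\alpha_1+\alpha_2)^2}{\alpha_1/R(H)+b\alpha_2/R(bH)} .
\end{split}
\end{equation}

\emph{Step 2: $R$ is convex and $R(0+)=0$.} This step uses only $b=1$. In that case $\alpha+\lambda=T$, and \eqref{indiff} determines $\alpha\in(0,T)$ independently of $H$. So every $H>0$ occurs, with $\bar X^1=TH$ and $\bar X^1_z=TR(H)$. Hence \eqref{det} gives
\begin{equation}\label{mean}
R\Big(\frac1{s_2-s_1}\int_{s_1}^{s_2}J\dd s\Big)\le\frac{J(s_2)-J(s_1)}{s_2-s_1},\qquad s_1<s_2,\quad s_2>a(0+).
\end{equation}
When $s_1>a(0+)$, the right side is the mean of $R(J)$ over $[s_1,s_2]$.

Suppose that $R$ rises above one of its chords. Let $c^*$ be the largest point at which the excess over the chord is maximal. Choose a small interval $[s_1,s_2]$ on which $J$ has mean $c^*$. The mean excess over this interval is strictly smaller than the maximum, which contradicts \eqref{mean}. Thus $R$ is convex.

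If $R(0+)>0$, then $a(0+)$ is finite. Let $s_2\downarrow a(0+)$ with $s_1=s_2-1$. The right side of \eqref{mean} tends to $0$ and the left side tends to $R(0+)$, a contradiction.

Consequently $\beta(c):=R(c)/c=1/\gamma(c)$ is nondecreasing. If $\gamma$ is nondecreasing, it must be constant, and the proof is complete in that case.

\medskip
\emph{Step 3: the case $\liminf_{c\to\infty}\gamma(c)>1$.} Now $\beta$ increases to a limit $\beta_\infty<1$, and $R'\to\beta_\infty$ by convexity. Suppose that $\beta(c)<\beta_\infty$ for some $c$, and put $\omega=\beta_\infty/\beta(c)>1$.

Fix $\lambda>0$. For large $H$, set $b=c/H$ and let $\alpha>0$ solve \eqref{indiff}. Choose
\[
z=a(H)+\alpha,\qquad T=z-a(c)+\lambda,\qquad h=H/2 .
\]
As $H\to\infty$, both $\alpha$ and $\alpha_1$ are of exact order $H^{-1/2}$, while $H\alpha_2=c(1-e^{-\lambda})$. With $\omega_H=\beta(H)/\beta(c)$, the fraction in \eqref{Xdet} equals
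\[
R(H)\Big[\alpha+b\lambda-(\omega_H-1)\,\alpha_2\,\frac{\alpha_1+\alpha_2}{\alpha_1+\omega_H\alpha_2}\Big].
\]
Writing $F=J'-\beta(H)J$, we deduce that
\begin{equation}\label{e1}
\bar X^b_z-\beta(H)\bar X^b=\int_{a(c)}^{a(H)}F\dd s-\beta_\infty(\omega-1)\,c\,(1-e^{-\lambda})+o(1).
\end{equation}
Next, $\bar X^b(z)-\bar X^0(z)=O(H\alpha^2+1)=O(1)$, while $\bar X^0_z\ge H/2$ on a neighbourhood of $z$ of fixed size. So the shift that equates the wealths is $\delta=O(1/H)$. At $z+\delta$ we have
\begin{equation}\label{e2}
\bar X^0_z-\beta(H)\bar X^0=\int_{a(c)-\lambda+\delta}^{a(H)+\alpha+\delta}F\dd s .
\end{equation}
On $[a(H),a(H)+\alpha+\delta]$,
\[
F=R(J)-R(H)-\beta(H)(J-H)=o(J-H)=o(H\alpha),
\]
because $R'$ and $\beta$ have the same limit. This interval therefore contributes $o(H\alpha^2)=o(1)$ to \eqref{e2}. Subtract \eqref{e2} from \eqref{e1} and substitute $k=J(s)$. This gives
\[
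\lim_{H\to\infty}\big[\bar X^b_z(z)-\bar X^0_z(z+\delta)\big]
=\int_{J(a(c)-\lambda)}^c\Big(\frac{\beta_\infty}{\beta(k)}-1\Big)\dd k-\beta_\infty(\omega-1)\,c\,(1-e^{-\lambda}).
\]
The integrand is at least $\omega-1$. As $\lambda\to\infty$, the lower limit of the right side is at least $(1-\beta_\infty)(\omega-1)c>0$. This contradicts \eqref{det}. Hence $\beta$, and so $\gamma$, is constant. \qed

\subsection{Proof of Proposition \ref{pro:ex}}

Here $R(c)=2c-1/U'(c)$ and $X^0(z)=k_1e^{2z}+\aP1e^z$ for some $k_1>0$. Write $C=C^b$, $\widehat Y=U'(C)$ and $\Gamma=\aP{(Y-\widehat Y)C}$. Lemma \ref{lem:foc} with $\varphi(c)=c$ gives $\Gamma\ge0$.

Let $C'$ be the optimal plan for the multiplier $\lambda y$. The feasible set is convex, so $\aP{(\widehat Y-Y)(C'-C)}\le0$. Therefore
\[
v^b(\lambda y)=\aP{U(C')-\lambda\widehat YC'}+\lambda\aP{(\widehat Y-Y)C'}\le\aP{\widetilde U(\lambda\widehat Y)}-\lambda\Gamma,
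\]
with equality at $\lambda=1$. Comparing second derivatives at $\lambda=1$ gives
\[
yX^b_z(z)\le\aP{\widehat YR(C)}=2yx-2\Gamma-\aP1 .
\]
On the other hand, $yX^0_z(z+\delta)=2yx-e^\delta\aP1$. So it suffices to show that $(e^\delta-1)\aP1\le2\Gamma$.

This is clear if $\delta\le0$, so let $\delta>0$. Since $yI(y)$ is now convex, \eqref{tangent} is reversed. Hence
\begin{align*}
(e^\delta-1)\aP1&\le y\big(X^0(z+\delta)-X^0(z)\big)=y\big(X^b(z)-X^0(z)\big)\\
&\le\aP{R(C)(Y-\widehat Y)}=2\Gamma+\aP{(\widehat Y-Y)/\widehat Y}.
\end{align*}
The last term is nonpositive by Lemma \ref{lem:foc} with $\varphi=1/U'$, because $cU'(c)$ is increasing. \qed

\subsection{Proof of Theorem \ref{thm:ratchet}}

Theorem \ref{thm:dual} and Proposition \ref{pro:sign}(a) give $C^1\preceq C^0$. Since $R(c)-c$ is nonincreasing, $R(0+)$ exists, and it equals $0$ because $U'(0+)=\infty$. For $b=1$, formula \eqref{plan} becomes
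\[
C^1_t=h\vee J(z+\bar L_t),\qquad \bar L_t=\max_{s\le t}\big(-L_s-\zeta(T-s;0)\big),
\]
where $\bar L$ does not depend on $z$. Taking right derivatives in $z$ gives
\[
\pi^1=\frac\ka\sigma\aQ{R(C^1)\mathbf 1_{\{z+\bar L\ge a(h)\}}},\qquad \pi^0=\frac\ka\sigma\aQ{R(C^0)} .
\]
If $R$ is convex, then $\aQ{R(C^1)}\le\aQ{R(C^0)}$, so $\pi^1\le\pi^0$. The converse is contained in Steps 1 and 2 of the proof of Theorem \ref{thm:pi}, applied with $b=1$. This proves (a).

In the switching region $z+\bar L_0\ge a(h)$, so the indicator equals one. If $R$ is concave, then
\[
\pi^1-\pi^0=\frac\ka\sigma\int_{(0,\infty)}\big[\aQ{C^1\wedge k}-\aQ{C^0\wedge k}\big]\,(-R'')(\mathrm dk).
\]
The bracket is nonnegative. It is positive for $0<k\le h$, because $C^1\ge h$ while $\nu(C^0<k)>0$. If $R$ is strictly concave, the measure $-R''$ charges $(0,h]$. This proves (b). \qed

\begin{thebibliography}{99}
\bibitem{Arun12} T. Arun, The Merton problem with a drawdown constraint on consumption, arXiv:1210.5205, 2012.
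\bibitem{BMT12} M. Beiglb\"ock, J. Muhle-Karbe and J. Temme, Utility maximization, risk aversion, and stochastic dominance, \emph{Math. Financ. Econ.} 6 (2012); arXiv:1104.0761.
\bibitem{CS07} R. Chetty and A. Szeidl, Consumption commitments and risk preferences, \emph{Quart. J. Econ.} 122 (2007), 831--877.
\bibitem{Dyb95} P. H. Dybvig, Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living, \emph{Rev. Econ. Stud.} 62 (1995), 287--313.
\bibitem{DW12} P. H. Dybvig and Y. Wang, Increases in risk aversion and the distribution of portfolio payoffs, \emph{J. Econ. Theory} 147 (2012), 1222--1246.
\bibitem{Fr75} A. Friedman, Parabolic variational inequalities in one space dimension and smoothness of the free boundary, \emph{J. Funct. Anal.} 18 (1975), 151--176.
\bibitem{Gol05} C. Gollier, Does flexibility enhance risk tolerance?, IDEI Working Paper 390, 2005.
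\bibitem{GZ02} C. Gollier and R. J. Zeckhauser, Horizon length and portfolio risk, \emph{J. Risk Uncertainty} 24 (2002), 195--212.
\bibitem{GGZL25} C. Guan, X. Gu, W. Zhang and X. Li, Optimal consumption-investment for general utility with a drawdown constraint over a finite-time horizon, arXiv:2507.05115, 2025.
\bibitem{JKS18} J. Jeon, H. K. Koo and Y. H. Shin, Portfolio selection with consumption ratcheting, \emph{J. Econ. Dyn. Control} 92 (2018), 153--182.
\bibitem{JO22} J. Jeon and J. Oh, Finite horizon portfolio selection problem with a drawdown constraint on consumption, \emph{J. Math. Anal. Appl.} 506 (2022).
\bibitem{JP21} J. Jeon and K. Park, Portfolio selection with drawdown constraint on consumption: a generalization model, \emph{Math. Methods Oper. Res.} 93 (2021), 243--289.
\bibitem{Mat82} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 29 (1982), 401--441.
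\bibitem{Mer69} R. C. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, \emph{Rev. Econ. Stat.} 51 (1969), 247--257.
\bibitem{Pre73} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.
\bibitem{Rie09} F. Riedel, Optimal consumption choice with intolerance for declining standard of living, \emph{J. Math. Econ.} 45 (2009), 449--464.
\bibitem{Tan23} A. Tanana, Utility maximization with ratchet and drawdown constraints on consumption in incomplete semimartingale markets, \emph{Ann. Appl. Probab.} 33 (2023); arXiv:2108.00337.
\end{thebibliography}

\medskip
\noindent\emph{Note on the abstract.} The free boundary comparisons mentioned there are the one-sided bounds of Propositions \ref{pro:pos} and \ref{pro:speed}. The word ``sharp-order'' overstates them: no matching reverse bounds are proved, and none is needed for any result of the paper.

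\end{document}
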